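# A SHARP CYCLIC INEQUALITY AND INERTIA BEYOND 1/3 FOR ZEROS OF SECTORIAL MONOTONE MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant stepsize, the inertial proximal method admits any inertia $\lambda<1$ for subdifferentials, while the bound for general monotone operators is $1/3$. We study maximal monotone operators of angle $\theta\in(0,\pi/2)$, which include smooth maps whose Jacobians have numerical range in the sector $|\arg z|\le\theta$. We prove that the method converges weakly to a zero, if one exists, whenever
$$\lambda\max_{0\le\omega\le\pi}\big[\cos\omega+\sin\omega\,\tan(\theta-\theta\omega/\pi)\big]<1 .$$
The same holds for hyperplane projection steps with sufficiently small relative error. The bound on $\lambda$ always exceeds $1/3$. It is optimal for infinitely many angles, and within $0.21\%$ of optimal for every angle. The proof rests on a characterization of these operators by sharp cyclic inequalities.

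*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C25.

*Key words and phrases.* Monotone map, inertial algorithm, projection method, cyclic monotonicity, sectorial map.

## 1. Introduction

Let $H$ be a real Hilbert space and let $A:H\to 2^H$ be maximal monotone. We seek a solution of
$$0\in Ax. \tag{1.1}$$
This includes the equation $F(x)=0$ for a continuous monotone map $F:\mathbb R^n\to\mathbb R^n$. An inertial method starts each step from an extrapolated point $u_k=x_{k-1}+\lambda(x_{k-1}-x_{k-2})$. We ask how large $\lambda$ may be, and how much speed it gives.

Solodov and Svaiter [15] solved (1.1) by projecting onto hyperplanes determined by approximate proximal points. Zhang and Zhou [17] obtained the hyperplane from a spectral gradient step. Minjibir and Salisu [12] added inertia to that method and proved convergence without a summability assumption. Their hypotheses force the inertia below $1/3$, whereas the speed-up they report was obtained with $\lambda=0.4$.

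The bound $1/3$ is due to Alvarez and Attouch [4], and was extended to projection steps by Alvarez [3]. Slow rotations show that it cannot be raised for general monotone operators, unless the steps are under-relaxed as in [6]. For subdifferentials, the proximal method with constant stepsize converges for every $\lambda\in[0,1)$ [2].

Less is known between these two classes. Azizian et al. [7] relate momentum to the shape of the spectrum, which gives linear and local results. Lee, Ryu and Yun [11] obtain acceleration from a given decomposition of the operator into a gradient and a remainder. The closest approach to ours is that of Nevanlinna and Odeh [13]. They derived sufficient stability conditions for multistep schemes from a three-point inequality for angle-bounded operators.

In this paper we relate the admissible inertia to the *angle* $\theta$ of the operator (Definition 2.1). Put
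$$R_\theta(\omega)=\cos\omega+\sin\omega\,\tan(\theta-\theta\omega/\pi),$$
$$\frac1{\lambda_-(\theta)}=\max_{0\le\omega\le\pi}R_\theta(\omega),\qquad \frac1{\lambda_+(\theta)}=\max_{m=3,4,\dots}R_\theta(2\pi/m). \tag{1.2}$$
For $0<\theta<\pi/2$ and a constant stepsize, we prove the following.

1. If $0\le\lambda<\lambda_-(\theta)$, the method converges weakly for every operator of angle $\theta$ that has a zero. Small relative errors are allowed (Theorem 3.3).
2. With exact steps and strongly monotone operators, such an inertia improves the worst-case linear rate by the factor $1/(1-\lambda)$ in the ill-conditioned limit (Theorem 3.4).
3. If $\lambda_+(\theta)<\lambda<1$, the method cycles on a smooth, Lipschitz, strongly monotone map of angle $\theta$ in $\mathbb R^2$ (Theorem 4.2).
4. We have $1/3<\lambda_-\le\lambda_+\le1.0021\lambda_-$, and $\lambda_-=\lambda_+$ for infinitely many $\theta$ (Theorem 4.4).

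For example, every $\lambda<4/5$ is admissible at angle $\pi/4$, and $\lambda=0.4$ is admissible at angle $85^\circ$. Our convergence results also allow several inertial terms.

The main tool is Theorem 3.1. It says that $A$ has angle $\theta$ if and only if
$$\sum_{j,k=1}^N\cot\Big(\frac{\pi(j-k)+\theta}{N}\Big)\langle g_j,\,x_k-x_{k-1}\rangle\ge0 \tag{1.3}$$
whenever $N\ge2$, $g_j\in Ax_j$ and $x_0=x_N$. For $N=2$ this is monotonicity. After multiplication by $\theta$, its limit as $\theta\to0$ is Rockafellar's cyclic monotonicity [14].

## 2. Algorithm and mathematical preliminaries

### 2.1. Mathematical Preliminaries.

Standard facts about monotone operators are taken from [8]. We write $A_\epsilon=(A^{-1}+\epsilon I)^{-1}$ for the Yosida approximation. It is Lipschitz, and $g\in Ax$ if and only if $g=A_\epsilon(x+\epsilon g)$.

**Definition 2.1.** Let $0<\theta\le\pi/2$. A linear map $J$ is *$\theta$-sectorial* if
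$$\cos\theta\,\big(\langle Jv,w\rangle-\langle Jw,v\rangle\big)\le\sin\theta\,\big(\langle Jv,v\rangle+\langle Jw,w\rangle\big)\quad\text{for all }v,w. \tag{2.1}$$
Equivalently, its complex numerical range lies in $|\arg z|\le\theta$.

A Lipschitz map $F:H\to H$ is *$\theta$-sectorial* if its compression to each finite-dimensional subspace has a $\theta$-sectorial Jacobian almost everywhere. Compression means restriction followed by orthogonal projection.

A maximal monotone operator $A$ *has angle $\theta$* if every $A_\epsilon$ is $\theta$-sectorial.

Examples are given after Theorem 3.1. For $0\le\omega\le2\pi$, put
$$s=\theta/\pi,\qquad \beta(\omega)=\theta(1-\omega/\pi),\qquad \Lambda(\omega)=(1-e^{-i\omega})e^{-i\beta(\omega)}.$$
For $0<\omega<2\pi$ the argument of $\Lambda(\omega)$ is $(\pi/2-\theta)(1-\omega/\pi)$. In particular $\operatorname{Re}\Lambda\ge0$.

We use the Bessel functions $K_\nu(r)=\int_0^\infty e^{-r\cosh u}\cosh(\nu u)\,du$ for $0<\nu<1$. They increase strictly with $\nu$. They are $O(r^{-\nu})$ at $0$ and $O(r^{-1/2}e^{-r})$ at infinity. Moreover (see [10]),
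$$(rK_\nu)'=(1-\nu)K_\nu-rK_{1-\nu},\qquad
\int_0^\infty e^{-r\cos t}K_\nu(r)\,dr=\frac{\pi\sin\nu t}{\sin\pi\nu\,\sin t}\quad(|t|<\pi). \tag{2.2}$$
The following functions are modelled on the Aharonov–Bohm scattering solutions [1], taken at an imaginary wave number.

**Lemma 2.2.** *For $r>0$ and $t\in\mathbb R$, define*
$$U_\nu(r,t)=\frac{\sin\pi\nu}{\pi}K_{1-\nu}(r)e^{i\nu t},\qquad
Z_\nu(r,t)=\int_0^r e^{-\rho\cos t}\big(U_\nu+\overline{U_{1-\nu}}\big)(\rho,t)\,d\rho .$$
*Then $Z_{1-\nu}=\overline{Z_\nu}$, $Z_\nu(r,t+2\pi)=e^{2\pi i\nu}Z_\nu(r,t)$, and the following hold.*

(i) $\partial_tZ_\nu=ire^{-r\cos t}(U_\nu-\overline{U_{1-\nu}})$.

(ii) *$Z_\nu$ and $\partial_tZ_\nu$ tend to $0$ uniformly as $r\to0$.*

(iii) *As $r\to\infty$, $Z_\nu(r,\cdot)\to1$ locally uniformly on $(-\pi,\pi)$. For $r\ge1$ and all $t$, we have $|\partial_tZ_\nu|\le C\sqrt r\,e^{-r(1+\cos t)}$.*

*Proof.* The symmetries are immediate. Write $P=U_\nu$ and $Q=\overline{U_{1-\nu}}$. By (2.2),
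$$\partial_r(rP)=\nu P-re^{it}Q,\qquad\partial_r(rQ)=(1-\nu)Q-re^{-it}P.$$
Hence $\partial_r[ire^{-r\cos t}(P-Q)]$ and $\partial_t[e^{-r\cos t}(P+Q)]$ both equal
$$e^{-r\cos t}\big[i\nu P+i(\nu-1)Q+r\sin t\,(P+Q)\big].$$
Since $rP,rQ\to0$ as $r\to0$, integration gives (i) and (ii). By (2.2), the limit in (iii) is
$$\frac{e^{i\nu t}\sin((1-\nu)t)+e^{-i(1-\nu)t}\sin\nu t}{\sin t}=1.$$
Local uniformity and the last bound follow from the decay of $K_\nu$. □

### 2.2. Algorithm.

Fix $c>0$, $\sigma\in[0,1)$ and real numbers $\lambda_1,\dots,\lambda_p$ with $\sum_j|\lambda_j|<1$. Choose $x_{-p},\dots,x_0\in H$. For $k\ge1$, put
$$u_k=x_{k-1}+\sum_{j=1}^p\lambda_j(x_{k-j}-x_{k-j-1}).$$
Find $z_k$ and $g_k\in Az_k$ such that
$$\|z_k+cg_k-u_k\|\le\sigma\|cg_k\|, \tag{2.3}$$
and set
$$x_k=u_k-\tau_kg_k,\qquad \tau_k=\frac{\langle g_k,u_k-z_k\rangle}{\|g_k\|^2}. \tag{2.4}$$
If $g_k=0$, take $\tau_k=c$. We associate with the scheme the functions
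$$q(\zeta)=1-\sum_{j=1}^p\lambda_j\zeta^j,\qquad
\kappa(\omega)=\operatorname{Re}\big[q(e^{-i\omega})e^{i\beta(\omega)}\big].$$
Note that $\kappa(2\pi-\omega)=\kappa(\omega)$.

**Remark 2.3.**

(i) The point $z_k=(I+cA)^{-1}u_k$, with $g_k=A_cu_k$, satisfies (2.3). Thus the scheme is well defined. For $\sigma=0$ it is the inertial proximal method $x_k=(I+cA)^{-1}u_k$.

(ii) If $A=F$ is $L$-Lipschitz and $cL<1/2$, then $z_k=u_k-cF(u_k)$ satisfies (2.3) with $\sigma=cL/(1-cL)$. This is the derivative-free step of [12] with a constant trial stepsize.

(iii) For $\theta<\pi/2$ and one inertial term $\lambda_1=\lambda$,
$$\kappa(\omega)=\big(1-\lambda R_\theta(\omega)\big)\cos\beta(\omega). \tag{2.5}$$

## 3. Convergence property

We first prove the cyclic inequality. From it we derive a bound on finite trajectories, and then the convergence theorems.

**Theorem 3.1.** *Let $0<\theta\le\pi/2$. A maximal monotone operator has angle $\theta$ if and only if it satisfies (1.3) for every $N\ge2$. Every $\theta$-sectorial Lipschitz map satisfies these inequalities.*

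*Proof.* Extend $x_k$ and $g_k$ periodically, and write
$$x_k=\xi_0+\sum_\nu e^{2\pi i\nu k}\xi_\nu,\qquad g_k=\eta_0+\sum_\nu e^{2\pi i\nu k}\eta_\nu,$$
where $\nu$ runs over $1/N,\dots,(N-1)/N$. The coefficients lie in the complexification of $H$, and $\xi_{1-\nu}=\overline{\xi_\nu}$. Define the real vectors
$$y_k=\sum_\nu e^{i(2\nu-1)\theta}e^{2\pi i\nu k}\xi_\nu .$$
Summing a geometric series gives, for integer $d$,
$$\sum_\nu e^{i(2\nu-1)\theta}e^{2\pi i\nu d}=\sin\theta\,\cot\frac{\pi d+\theta}N-\cos\theta .$$
Since $\sum_k(x_k-x_{k-1})=0$, the left side of (1.3), multiplied by $(\sin\theta)/N$, equals
$$\sum_{k=1}^N\langle g_k,y_k-y_{k-1}\rangle=N\sum_\nu\operatorname{Re}\langle\eta_\nu,\Lambda(2\pi\nu)\xi_\nu\rangle. \tag{3.1}$$

*Step 1: sectorial maps.* Let $g_k=F(x_k)$, with $F$ Lipschitz and $\theta$-sectorial. We compress $F$ to the span of the $x_k$ and mollify. This preserves (2.1), so we may assume that $F$ is smooth. Put
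$$X=\xi_0+\sum_\nu Z_\nu(r,t)\xi_\nu,\qquad Y=\sum_\nu e^{i(2\nu-1)\theta}Z_\nu(r,t-2\theta)\xi_\nu .$$
Both are real and $2\pi N$-periodic in $t$. Write $2\sum_\nu U_\nu(r,t)\xi_\nu=v+iw$ with $v,w$ real, and let $E=e^{-r\cos t}$, $\tilde E=e^{-r\cos(t-2\theta)}$. We have $e^{i(2\nu-1)\theta}U_\nu(r,t-2\theta)=e^{-i\theta}U_\nu(r,t)$. Hence Lemma 2.2 gives
$$X_r=Ev,\qquad X_t=-rEw,$$
$$Y_r=\tilde E(v\cos\theta+w\sin\theta),\qquad Y_t=r\tilde E(v\sin\theta-w\cos\theta).$$
With $J=F'(X)$, it follows from (2.1) that
$$\begin{aligned}
&\partial_r\langle F(X),Y_t\rangle-\partial_t\langle F(X),Y_r\rangle
=\langle JX_r,Y_t\rangle-\langle JX_t,Y_r\rangle\\
&\quad=rE\tilde E\big[\sin\theta(\langle Jv,v\rangle+\langle Jw,w\rangle)-\cos\theta(\langle Jv,w\rangle-\langle Jw,v\rangle)\big]\ge0 .
\end{aligned}$$
Thus $\mathcal I(r)=\int_0^{2\pi N}\langle F(X),Y_t\rangle\,dt$ is nondecreasing. By Lemma 2.2(ii), $\mathcal I(0+)=0$.

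Now let $r\to\infty$ and use Lemma 2.2(iii). Put $t_k=2\pi k-\pi+2\theta$. Then $Y\to y_k$ on $(t_k,t_{k+1})$. The integrals of $\|Y_t\|$ over a period stay bounded, and $Y_t\to0$ uniformly away from the points $t_k$.

Likewise, $X\to x_k$ locally uniformly on $(2\pi k-\pi,2\pi k+\pi)$, and this interval contains $t_k$. Also $X$ stays bounded, because its variation in $t$ does. Therefore
$$0\le\lim_{r\to\infty}\mathcal I(r)=\sum_{k=1}^N\langle F(x_k),y_k-y_{k-1}\rangle .$$

*Step 2: operators of angle $\theta$.* Apply Step 1 to $g_k=A_\epsilon(x_k+\epsilon g_k)$ and let $\epsilon\to0$.

*Step 3: the converse.* Suppose that $A$ satisfies (1.3). Since $\operatorname{Re}\Lambda\ge0$, replacing $x_k$ by $x_k+\epsilon g_k$ does not decrease (3.1). So $A_\epsilon$ and its compressions satisfy (1.3). The inequality is unchanged when a constant is added to all $g_k$. By differentiation, every Jacobian $J$ of a compression satisfies it too.

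For $N\ge3$ and $x_k=\operatorname{Re}(e^{2\pi ik/N}\xi)$, we obtain $\operatorname{Re}\langle J\xi,\Lambda(2\pi/N)\xi\rangle\ge0$. Dividing by $|\Lambda(2\pi/N)|$ and letting $N\to\infty$ gives $\operatorname{Re}\langle J\xi,ie^{-i\theta}\xi\rangle\ge0$. For $\xi=v+iw$ this is (2.1). □

It follows that $\theta$-sectorial Lipschitz maps have angle $\theta$, and so do maximal monotone sums of operators of angle $\theta$. Subdifferentials, including normal cones, have every positive angle.

A maximal monotone operator that is $\ell$-cyclically monotone, with $\ell\ge3$, has angle $\pi/\ell$. Indeed, as in Step 3, the Jacobians of the compressions of $A_\epsilon$ are $\ell$-cyclically monotone. Testing them on $\operatorname{Re}(e^{2\pi ik/\ell}\xi)$ gives (2.1); compare Asplund [5].

From now on, $0<\theta<\pi/2$. For sequences, let $(Bx)_k=x_{k-1}$ and $D=I-B$. Powers of $D$ are defined by the binomial series. Let $P_N$ set all terms of index greater than $N$ to zero. Norms of sequences are $\ell^2$ norms, so $\|D\|\le2$ and $\|q(B)\|\le2$.

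The next lemma uses the multiplier factorization technique of Zames and Falb [16].

**Lemma 3.2.** *Suppose that $A$ has angle $\theta$, that $0\in A0$, and that $\kappa\ge\delta>0$ on $[0,\pi]$. Let $g_k\in Az_k$ for all $k$, with $z_k=g_k=0$ for $k\le0$. Put $f=cg+q(B)Dz$. Then*
$$\|P_NDz\|\le\delta^{-1}\|P_Nf\|\quad\text{for all }N\ge1.$$

*Proof.* We first show that
$$\langle P_ND^sg,\,D^{1-s}z\rangle\ge0. \tag{3.2}$$
The map $F=A_\epsilon+\epsilon I$ is $\theta$-sectorial, vanishes at $0$, and has a Lipschitz inverse on $H$. Let $x$ be a finitely supported sequence. Apply Theorem 3.1 to its periodizations and let the period tend to infinity. The sums (3.1) are Riemann sums, and
$$\Lambda(\omega)=(1-e^{-i\omega})^{1-s}\,\overline{(1-e^{-i\omega})^{s}}.$$
Hence Parseval's identity gives
$$\langle D^sF(x),D^{1-s}x\rangle\ge0, \tag{3.3}$$
where $F$ acts termwise. By continuity, (3.3) holds for every $x\in\ell^2$.

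Put $z^\epsilon=z+\epsilon g$ and $g^\epsilon=g+\epsilon z^\epsilon=F(z^\epsilon)$. Let $h=D^{-s}P_ND^sg^\epsilon$. The coefficients of $D^{-s}$ are $O(k^{s-1})$ and $s<1/2$, so $h\in\ell^2$. Also $h_k=g_k^\epsilon$ for $k\le N$. Thus $x=F^{-1}(h)$ lies in $\ell^2$ and agrees with $z^\epsilon$ up to index $N$. For this $x$, (3.3) reads $\langle P_ND^sg^\epsilon,D^{1-s}z^\epsilon\rangle\ge0$. Letting $\epsilon\to0$ proves (3.2).

Now put $v=P_ND^{1-s}z$ and substitute $cg=f-q(B)Dz$ in (3.2). Power series in $B$ use only present and earlier terms, so
$$\langle q(B)D^{2s}v,v\rangle\le\langle D^sP_Nf,v\rangle\le\|P_Nf\|\,\|D^sv\|.$$
The last step uses that $D^s$ is normal on $\ell^2(\mathbb Z;H)$. Since
$$(1-e^{-i\omega})^{2s}=|1-e^{-i\omega}|^{2s}e^{i\beta(\omega)},$$
the left side is at least $\delta\|D^sv\|^2$. Finally, $P_NDz=P_ND^sv$. □

**Theorem 3.3.** *Let $A$ have angle $\theta\in(0,\pi/2)$, and let $0\in A\bar x$. Suppose that $\kappa\ge\delta$ on $[0,\pi]$ for some $\delta\in(0,1]$, and that $\sigma\le\delta/30$. Then the sequence $\{x_k\}$ of Section 2.2 converges weakly to a zero of $A$. Moreover,*
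$$\sum_{k\ge1}\|cg_k\|^2\le(25\rho/\delta)^2,\qquad\text{where }\rho^2=\sum_{j=0}^p\|x_{-j}-\bar x\|^2.$$
*For one inertial term $0\le\lambda<\lambda_-(\theta)$, one may take $\delta=(1-\lambda/\lambda_-(\theta))\cos\theta$.*

*Proof.* The last assertion follows from (2.5). Translate so that $\bar x=0$. For $k\ge1$ put
$$d_k=u_k-x_k=-(q(B)Dx)_k,\qquad e_k=z_k-x_k,\qquad e_k'=cg_k-d_k.$$
Extend $z,g,d,e,e'$ by zero to $k\le0$.

By (2.4), $e_k'$ and $e_k$ are the components of $z_k+cg_k-u_k$ parallel and orthogonal to $g_k$. Hence $\tau_k>0$ and
$$\|cg_k\|\le\frac{\|d_k\|}{1-\sigma},\qquad \|e_k\|,\|e_k'\|\le\eta\|d_k\|,\qquad\eta=\frac\sigma{1-\sigma}\le\frac\delta{29}.$$
We can write $d+q(B)D(z-e)=f^0$, where $f^0$ comes from the initial points and $\|f^0\|\le4\rho$. Thus $cg+q(B)Dz=f^0+e'+q(B)De$. Lemma 3.2 gives
$$\|P_NDz\|\le\delta^{-1}(4\rho+5\eta\|P_Nd\|).$$
Consequently,
$$\|P_Nd\|\le4\rho+2\|P_NDz\|+4\eta\|P_Nd\|\le\frac{12\rho}\delta+\frac12\|P_Nd\|.$$
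So $\|d\|\le24\rho/\delta$, which proves the stated bound.

Put $a_k=x_k-x_{k-1}$ and $b_k^2=\sum_{j=0}^p\|a_{k-j}\|^2$. The same estimates give
$$\sum_{k\ge1}b_k^2\le C\rho^2. \tag{3.4}$$
Here and in the next proof, constants depend only on $p$, $q$ and $\delta$.

Let $w_k=(q(B)x)_k/q(1)$ for $k\ge0$. Then $w_{k-1}-w_k=\tau_kg_k/q(1)$. Each of $\|w_k-w_{k-1}\|$, $\|w_k-x_k\|$ and $\|w_k-z_k\|$ is at most $Cb_k$. Therefore
$$\|w_k\|^2-\|w_{k-1}\|^2\le2\langle w_k-w_{k-1},w_k\rangle\le-\frac{2\tau_k}{q(1)}\langle g_k,z_k\rangle+Cb_k^2. \tag{3.5}$$
By monotonicity, $\langle g_k,z_k\rangle\ge0$. By (3.4), $\|w_k\|$ converges.

Thus $\|z_k-\bar x\|$ converges for every zero $\bar x$. Since $g_k\to0$ and $A$ is maximal monotone, every weak cluster point of $\{z_k\}$ is a zero. Opial's lemma and $x_k-z_k\to0$ complete the proof. □

**Theorem 3.4.** *In Theorem 3.3, suppose also that $\sigma=0$ and that $A$ is $\mu$-strongly monotone. Put $\gamma=c\mu/q(1)$. There are $C,\gamma_0>0$, depending only on $p$, $q$ and $\delta$, such that for $\gamma\le\gamma_0$,*
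$$\|x_k-\bar x\|\le C\rho\,(1-\gamma+C\gamma^2)^k .$$
*The coefficient of $\gamma$ cannot be improved.*

*Proof.* Keep the preceding notation and put $T_j=\sum_{k>j}b_k^2$. We claim that
$$T_j\le C_1\big(\|w_j\|^2/M+Mb_j^2\big)\quad\text{for all integers }j,M\ge1. \tag{3.6}$$

To prove this, we join $0$ to $x_j$ slowly along the graph of $A$. Let $y=x_j+Mcg_j$. For $1\le i\le M$, put
$$\tilde z_i=(I+McA)^{-1}(iy/M),\qquad\tilde g_i=A_{Mc}(iy/M).$$
Then $(\tilde z_M,\tilde g_M)=(x_j,g_j)$. Both $\|\tilde z_i-\tilde z_{i-1}\|$ and $\|c\tilde g_i\|$ are at most $\|y\|/M$. Continue with $(\tilde z_{M+i},\tilde g_{M+i})=(x_{j+i},g_{j+i})$.

The terms of $f=c\tilde g+q(B)D\tilde z$ have norm at most $3\|y\|/M$ up to index $M$. The next $p$ terms have norm at most $b_j+\|y\|/M$, and all later terms vanish. Lemma 3.2 yields
$$\sum_{k>j}\|a_k\|^2\le C(\|y\|^2/M+b_j^2).$$
Since $\|y\|\le\|w_j\|+CMb_j$, the claim follows.

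Next, $\langle g_k,x_k\rangle\ge\mu\|x_k\|^2$ and $\gamma\|x_k\|^2\ge(\gamma-\gamma^2)\|w_k\|^2-\|w_k-x_k\|^2$. By (3.5), for a sufficiently large constant $C_2$, the numbers $L_k=\|w_k\|^2+C_2T_k$ satisfy
$$L_{k-1}-L_k\ge2(\gamma-\gamma^2)\|w_k\|^2+b_k^2 .$$
Put $C_3=2C_1C_2$. For $\gamma\le1/C_3$, take $M=\lfloor1/(C_3\gamma)\rfloor$ in (3.6). This gives
$$2\gamma C_2T_k\le2C_3^2\gamma^2\|w_k\|^2+b_k^2.$$
Hence $L_{k-1}\ge(1+2\gamma-C\gamma^2)L_k$. The estimate follows from $L_0\le C\rho^2$ and $\|x_k\|^2\le C(L_k+L_{k-1})$.

For $A=\mu I$, the characteristic equation $q(1/t)(1-1/t)+c\mu=0$ has a root $t=1-\gamma+O(\gamma^2)$. This proves the last assertion. □

With one inertial term, $\gamma=c\mu/(1-\lambda)$. Without inertia, the worst-case factor is $(1+c\mu)^{-1}$. Thus, as $c\mu\to0$, any $\lambda<\lambda_-(\theta)$ multiplies the worst-case rate by $1/(1-\lambda)$.

## 4. Sharpness and numerical values

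Identify $\mathbb R^2$ with $\mathbb C$. Multiplication by $w\ne0$ is $\theta$-sectorial only if $|\arg w|\le\theta$. A nonlinear $\theta$-sectorial map can turn the vertices of a regular polygon further.

**Lemma 4.1.** *Let $0<\theta<\pi/2$ and $m\ge3$. Let $w\in\mathbb C\setminus\{0\}$ satisfy*
$$0<\arg w<\Theta:=\theta+\frac{\pi-2\theta}{m}.$$
*There is a smooth, Lipschitz, strongly monotone, $\theta$-sectorial map $F:\mathbb C\to\mathbb C$ such that $F(0)=0$ and $F(z)=wz$ whenever $z^m=1$.*

*Proof.* Put $\nu=1/m$ and $\alpha=\pi-2\theta$. Regard $(r,t/m)$ as polar coordinates in a plane, and consider the continuous maps
$$Z=Z_\nu(r,t),\qquad W=e^{i\Theta}Z_\nu(r,t-\alpha).$$
Both commute with rotation by $2\pi/m$. We shall obtain $F$ from $W\circ Z^{-1}$.

*Step 1: the Jacobian.* Define the real-linear map $Th=U_\nu h+\overline{U_{1-\nu}}\,\bar h$. Since $K_{1-\nu}>K_\nu$, we have $\det T>0$. With $h=dr+ir\,dt$, Lemma 2.2 gives
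$$dZ=e^{-r\cos t}\,Th,\qquad dW=e^{-r\cos(t-\alpha)}\,iT(-ie^{i\theta}h).$$
Let $J=dW\circ(dZ)^{-1}$. The identity $\langle iTh,Th'\rangle=\det T\,\langle ih,h'\rangle$ yields
$$\langle JTh,Th'\rangle=e^{r\cos t-r\cos(t-\alpha)}\det T\,\langle e^{i\theta}h,h'\rangle .$$
Rotation by $\theta$ satisfies (2.1), and hence so does $J$. Since $K_\nu/K_{1-\nu}\to0$ as $r\to0$, the condition number of $T$ is bounded for bounded $r$. The same is then true of $\|J\|$.

*Step 2: inverting $Z$.* Let $\Delta$ be the convex hull of the $m$th roots of unity. The number $Z(r,0)$ is real and increases to $1$, while $W(r,0)\to e^{i\Theta}$. Fix $r_0$ with $\arg w<\arg W(r_0,0)<\pi$. Put $\rho_0=Z(r_0,0)$ and fix $\rho_1\in(\rho_0,1)$.

For $t=\pi+\psi$ with $|\psi|\le\pi$, Lemma 2.2(i) gives
$$\operatorname{Re}(e^{-i\pi\nu}\partial_tZ)=\frac{\sin\pi\nu}\pi\,re^{r\cos\psi}\big[K_\nu\sin((1-\nu)\psi)-K_{1-\nu}\sin\nu\psi\big].$$
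This is $O(\sqrt r\,|\psi|e^{-r(1-\cos\psi)})$, so its absolute value has integral $O(r^{-1/2})$. Hence $\operatorname{Re}(e^{-i\pi\nu}Z)\to\cos\pi\nu$ uniformly on $0\le t\le2\pi$.

For large $r_1>r_0$, the arc $Z(r_1,[0,2\pi])$ therefore lies in a half-plane disjoint from $\rho_1\Delta$. Deform this arc and its rotated copies to their chords. It follows that the closed curve $Z(r_1,\cdot)$ winds once around every point of $\rho_1\Delta$.

The Jacobian determinant of $Z$ is positive for $r>0$. By degree theory, every nonzero point of $\rho_1\Delta$ has exactly one preimage with $r<r_1$. Thus $F_0=W\circ Z^{-1}$ is smooth on the punctured interior of $\rho_1\Delta$. By Step 1 it extends to a Lipschitz map on $\rho_1\Delta$, with $\theta$-sectorial Jacobian almost everywhere.

*Step 3: extension.* Choose a smooth cutoff $0\le\chi\le1$ that is invariant under rotation by $2\pi/m$, equals $1$ near $\rho_0\Delta$, and is supported in the interior of $\rho_1\Delta$. Put
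$$\phi(z)=\int_{|e|=1}\Big[\langle z,e\rangle-\max_{y\in\rho_0\Delta}\langle y,e\rangle\Big]_+^2\,de .$$
This function is convex, and its gradient is Lipschitz and vanishes on $\rho_0\Delta$. Outside $\rho_0\Delta$ the bracket is positive on an arc of directions. Hence the Hessian of $\phi$ is uniformly positive definite on the support of $\nabla\chi$.

The map $F_1=\chi F_0+M\nabla\phi$ has Jacobian $\chi J+F_0\otimes\nabla\chi+M\nabla^2\phi$. Since $\theta>0$, it is $\theta$-sectorial for large $M$. Also $F_1(\rho_0)=W(r_0,0)$.

Mollify $z\mapsto F_1(\rho_0z)$ with a sufficiently narrow radial kernel. The resulting map $F_2$ is smooth, Lipschitz and $\theta$-sectorial, and $\arg w<\arg F_2(1)<\pi$. It commutes with rotation by $2\pi/m$, so $F_2(0)=0$. Write $w=aF_2(1)+b$ with $a,b>0$, and take $F=aF_2+bI$. □

Cycles on roots of unity were used by Goujaud, Taylor and Dieuleveut [9] for the heavy ball method in convex minimization. Lemma 4.1 supplies such cycles at every angle.

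**Theorem 4.2.** *Let $0<\theta<\pi/2$ and $c>0$. Suppose that $\kappa(2\pi/m)<0$ for some integer $m\ge3$. Then the algorithm with $\sigma=0$ has a nonconstant periodic orbit for some smooth, Lipschitz, strongly monotone, $\theta$-sectorial map on $\mathbb R^2$. For one inertial term, this applies whenever $\lambda_+(\theta)<\lambda<1$.*

*Proof.* Put $\omega=2\pi/m$ and $\beta=\beta(\omega)$. We have $\operatorname{Re}q>0$ on the unit circle. So $\kappa(\omega)<0$ means that $\arg q(e^{-i\omega})\in(\pi/2-\beta,\pi/2)$. The number
$$w=-c^{-1}q(e^{i\omega})(1-e^{i\omega})$$
therefore has argument in $(\omega/2,\omega/2+\beta)$, and $\omega/2+\beta=\Theta$.

Take $F$ from Lemma 4.1. The sequence $x_k=e^{-i\omega k}$ satisfies $(q(B)Dx)_k+cF(x_k)=0$, so it is an orbit. The last assertion follows from (2.5). □

**Remark 4.3.** The same data show that (1.3) is sharp for each $N\ge3$. Take $m=N$, and replace $\theta$ in (1.3) by $\theta'\in(0,\theta)$. Then (3.1) is a positive multiple of
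$$\cos\big(\arg w+(\pi/2-\theta')(1-2/N)\big).$$
This is negative when $\arg w$ is close to $\Theta$.

Call $\lambda\in[0,1)$ *admissible* if the algorithm with $\sigma=0$ and one inertial term $\lambda$ converges weakly for every $c>0$, every operator of angle $\theta$ that has a zero, and all initial points. Let $\lambda^*(\theta)$ be the supremum of the admissible values, with $H$ ranging over all Hilbert spaces.

**Theorem 4.4.** *For $0<\theta<\pi/2$,*
$$\tfrac13<\lambda_-(\theta)\le\lambda^*(\theta)\le\lambda_+(\theta)\le1.0021\,\lambda_-(\theta).$$
*The equalities $\lambda_-=\lambda^*=\lambda_+$ hold on a set of angles that accumulates at both $0$ and $\pi/2$. Furthermore,*
$$1-\lambda^*(\theta)\sim\frac{\theta^2}2\quad(\theta\to0),\qquad
\lambda^*(\theta)-\frac13\sim\frac{(\pi-2\theta)^{2/3}}3\quad(\theta\to\pi/2).$$

*Proof.* Theorems 3.3 and 4.2 give $\lambda_-\le\lambda^*\le\lambda_+$. For $0<\omega<\pi$,
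$$R_\theta(\omega)<\cos\omega+\sin\omega\cot(\omega/2)=1+2\cos\omega<3.$$
Since $R_\theta(0)=1$ and $R_\theta(\pi)=-1$, we get $\lambda_->1/3$.

*The maximizer.* Put $a=1+2s\in(1,2)$ and $G(\omega)=\cos(\beta(\omega)-\omega)$. Then $R_\theta=G/\cos\beta$, and
$$2\cos^2\!\beta\;R_\theta'=h(\omega):=\sin(2\theta-a\omega)-a\sin\omega,\qquad h'=-2aG\cos\beta .$$
The set where $G>0$ is an interval starting at $0$, and $h(0)>0$. Hence $R_\theta$ has a unique maximizer $\omega_*>0$, which depends continuously on $\theta$.

We have $h(\pi/4)=\sin((3a/4-1)\pi)-a/\sqrt2<0$. This is clear for $a>\sqrt2$, and otherwise the sine is below $0.2$. Thus $\omega_*<\pi/4$.

The equation $h(\omega_*)=0$ now shows that $\omega_*\to0$ as $\theta\to0$ and as $\theta\to\pi/2$. By continuity, $\omega_*$ takes values of the form $2\pi/m$ arbitrarily near both ends. At those angles $\lambda_-=\lambda_+$.

*The gap.* Choose $m\ge8$ with $2\pi/(m+1)\le\omega_*\le2\pi/m$, and let $\tilde\omega$ be the nearer endpoint. Then
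$$|\tilde\omega-\omega_*|\le\frac\pi{m(m+1)}\le\min\Big\{\frac\pi{72},\frac{\tilde\omega}{16}\Big\}.$$
The function $G$ is positive and concave on $[0,\pi/2]$, and $\tilde\omega\le\pi/4$. So $G\le\frac{17}{16}G(\tilde\omega)$ between $\tilde\omega$ and $\omega_*$.

The function $S=\cos\beta-\lambda_-G$ is nonnegative, with $S(\omega_*)=S'(\omega_*)=0$. Between the two points,
$$S''=-s^2\cos\beta+\lambda_-(1+s)^2G\le2\lambda_-G .$$
Taylor's formula gives
$$\lambda_+-\lambda_-\le\frac{S(\tilde\omega)}{G(\tilde\omega)}\le\frac{17}{16}\Big(\frac\pi{m(m+1)}\Big)^2\lambda_-<0.0021\,\lambda_- .$$
It also gives $\lambda_+-\lambda_-=O(\omega_*^4)$.

*The asymptotics.* We have $R_\theta\le1/\cos\theta$. At $\omega=\theta/(1+s)$ we have $\beta(\omega)=\omega$ and $h(\omega)<0$. Hence $\omega_*<\theta$ and
$$\cos\theta\le\lambda_-\le\cos\frac{\theta}{1+s}.$$
This proves the first asymptotic formula.

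For the second, put $\varepsilon=\pi-2\theta$. The equation $h(\omega_*)=0$ reads $\sin(\varepsilon+a\omega_*)=a\sin\omega_*$. Since $a\to2$, it gives $\omega_*^3\sim\varepsilon$. Therefore
$$R_\theta(\omega_*)=\frac{\sin(\varepsilon/2+(1+s)\omega_*)}{\sin(\varepsilon/2+s\omega_*)}
=3-\omega_*^2-\frac{2\varepsilon}{\omega_*}+o(\omega_*^2)=3-(3+o(1))\varepsilon^{2/3}.$$
Taking reciprocals and using the bound on the gap completes the proof. □

Table 1 evaluates (1.2). For $\theta=\pi/4$ and $y=\cos\beta$, we have $R_\theta=-16y^4+20y^2-5$. Thus $\lambda_-(\pi/4)=4/5$ exactly.

TABLE 1. Bounds for the inertia threshold, rounded to four decimals

| $\theta$ | $\lambda_-(\theta)$ | $\lambda_+(\theta)$ | Cycle length $m$ |
|---|---|---|---|
| $30^\circ$ | 0.8988 | 0.8988 | 16 |
| $45^\circ$ | 0.8000 | 0.8002 | 12 |
| $60^\circ$ | 0.6825 | 0.6825 | 11 |
| $85^\circ$ | 0.4330 | 0.4330 | 13 |

## 5. Conclusion

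For constant stepsizes, every angle below $\pi/2$ permits inertia above $1/3$. Formula (1.2) gives the threshold of the inertial proximal method within $0.21\%$, and exactly for infinitely many angles. On ill-conditioned strongly monotone problems, one constant inertial term can improve the worst-case rate by a factor asymptotic to $2/\theta^2$ as $\theta\to0$.

We have not closed the gap between $\lambda_-$ and $\lambda_+$ at the remaining angles. Our convergence theorem also does not cover the freely varying spectral stepsizes of [12].
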